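# Learning Desirable Effort Fairness: How Many Agents and How Much Unfairness It Takes

Claude

*Autonomous unpublished manuscript*

## Abstract

Desirable effort fairness asks a principal for a scoring rule under which different groups of strategic agents exert nearly the same desirable effort. Existing guarantees presuppose that he knows the groups' costs and information. To learn the costs he must deploy rules, and those rules may themselves be unfair. We determine the worst-case price of this learning in the model of Efthymiou, Fedorova and Podimata, which has two groups, $d$ features, linear rules and quadratic costs. We assume Euclidean discrepancy, subgaussian features, bounded response matrices, and a known causal graph and ground truth.

For large $d$ and small tolerance $\beta$, finding a $\beta$-fair rule within a small constant of the fair optimum takes order $d/\beta^2$ agents, whereas experiments fixed in advance need $d^2/\beta^2$. Along the way the principal must inflict total squared discrepancy of order $d\min\{d,\beta^{-p}\}$. Here $p=1$ for fully informed agents and $p=2$ for agents who learn the rule from their peers. He can also keep every deployed rule $\beta$-fair, and then needs order $d\beta^{-2}\min\{d,\beta^{-p}\}$ agents. Our upper and lower bounds for adaptive principals match up to constants when $d\ge\beta^{-p}$, and up to a factor $O(\log^2(1/\beta))$ otherwise.

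## 1 Introduction

A scoring rule tells people where to put their effort. Groups with different costs or different knowledge of the rule respond differently, so one rule can push one group toward valuable improvements and leave another behind. Efthymiou, Fedorova and Podimata [7] formalize this concern. In their model a stakeholder measures the gap $\Delta(w)$ in desirable effort induced by a rule $w$, and the principal optimizes accuracy or welfare subject to $\Delta(w)\le\beta$. They bound the resulting loss in terms of the groups' parameters, and leave open how much data reliable guarantees require.

Consider a lender whose regulator wants two communities to have similar incentives to pay down debt. The lender does not know how hard this is for either community. He never sees an applicant's effort, only the profile that results from it. He can therefore find out whether a rule is fair only by applying it to real applicants. The signal he looks for is the gap between the groups, which is exactly the harm he was told to avoid. This raises two questions.

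> **Q1:** *Can the principal learn the best fair rule without ever deploying an unfair one, and how many agents does he need?*
>
> **Q2:** *How much unfairness, in total, must he inflict before he knows that rule?*

### 1.1 Our Contributions

**Our model (Section 2).** We repeat the game of [7] with unknown costs and unknown information. We use its Euclidean discrepancy and both of its objectives. We assume subgaussian features, response matrices of bounded norm, and a known causal graph and ground truth. Theorem 2.1 answers both questions in the minimax sense, up to logarithmic factors. The rates below suppress those factors and concern a constant optimality gap, large $d$ and small $\beta$.

**Learning while remaining fair (Section 3).** The fairness constraint has order $d^2$ unknown parameters, yet $d/\beta^2$ agents suffice to optimize over it. The reason is that best responses are reciprocal, so the principal can compute with a Lagrange multiplier by deploying it as a scoring rule. For informed agents a nearly optimal multiplier is itself a nearly fair rule. This gives a learner that is fair in every round and uses $d/\beta^3$ agents. Under peer learning the same learner uses $d/\beta^4$.

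**Unavoidable unfairness (Section 4).** Every learner incurs total squared discrepancy $d\min\{d,1/\beta\}$ on some instance with informed agents, and $d\min\{d,1/\beta^2\}$ under peer learning. These bounds hold however many agents are used. Gentler experiments spread the unfairness over more people but do not reduce the total. The larger rate also applies to informed agents once there are three groups.

### 1.2 Related work

**Effort and fairness.** We build on strategic classification [10], on the peer-learning model of Bechavod et al. [2], and on the causal model of desirable effort in [8]. These are combined in [7], which is the closest work. Fang et al. [9] study effort disparities in lending. Our subject is the cost of discovering an effort constraint through deployment.

**Learning strategic responses.** Shavit et al. [17] learn from agents' responses to linear rules. Miller et al. [15] and Yan and Cao [20] estimate a full linear response matrix, the latter under constraints known in advance. In our problem the constraint itself is unknown, and in high dimension the optimal learner does not estimate the matrix.

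**Constraints during learning.** Joseph et al. [12] showed, for a different fairness notion, that fairness in every round can slow bandit learning. Safe linear bandits [1] respect an unknown constraint in every round. The closest algorithmic work is that of Hutchinson et al. [11], who keep a noisy vector response inside a safe set and obtain $\tilde O(T^{2/3})$ regret by estimating every row of the response matrix. We need only linearly many agents in $d$, and we prove matching lower bounds.

**Techniques.** Our algorithm uses the extragradient method [13] with averaging, whose stochastic rates are studied in [5, 14], and projection onto the graph of a matrix [16]. The additional task here is to control the discrepancy of every iterate.

Lower bounds for *exact* matrix–vector products appear in [4, 6, 19]. We borrow from them the use of a random matrix whose small singular directions stay hidden, and from [6] the lesson that access to the transpose matters. Those bounds count products, so they do not cover our learner, who may take unboundedly many faint, noisy ones. Our argument is a strong data processing inequality, in the spirit of [3].

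## 2 Model

**Notation.** $\|\cdot\|$ is the Euclidean or operator norm, and $\mathcal B(1)$ is the unit ball. We write $a\lesssim b$ if $a\le cb$ for a universal constant $c$. A random vector $\xi$ is *$\nu$-subgaussian* if $\mathbb E e^{\langle v,\xi\rangle}\le e^{\nu^2\|v\|^2/2}$ for all $v$.

### 2.1 Model Summary

Group $g\in\{1,2\}$ has a cost matrix $A_g\succ0$ and a feature distribution $\mathcal D_g$ on a subspace $\mathcal S_g\subseteq\mathbb R^d$, whose orthogonal projector is $\Pi_g$. Effort $x_e$ costs $\frac12x_e^\top A_gx_e$ and changes the features by $Cx_e$, where $C$ is the invertible contribution matrix of the causal graph. The diagonal matrix $\Pi_D$ holds the desirability scores, and $w^\star$ is the ground truth.

> **Protocol 1.** The principal knows $C,\Pi_D,w^\star$ and $\beta$. He does not know $A_g,\mathcal D_g$ or $\Pi_g$.
> 1. In round $t$ he deploys a rule $w_t\in\mathcal B(1)$, chosen from past observations, possibly at random.
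> 2. One new agent from each group independently draws $x\sim\mathcal D_g$ and responds to $w_t$.
> 3. He observes each agent's group and altered features $x'$.
> 4. After a number $T$ of rounds that he chooses, he outputs $\hat w\in\mathcal B(1)$.

### 2.2 Agents

An agent who learns the rule $w$ from her peers estimates it as $\Pi_gw$. By [7, Proposition 2.1], her effort is $x_e^{(g)}(w)=A_g^{-1}C^\top\Pi_gw$. Hence
$$x'=x+K_g\Pi_gw,\qquad K_g:=CA_g^{-1}C^\top .$$
Put $P=\Pi_DC^{-1}$, $M=K_1\Pi_1-K_2\Pi_2$ and $N=PM$. The discrepancy is
$$\Delta(w):=\big\|\Pi_Dx_e^{(1)}(w)-\Pi_Dx_e^{(2)}(w)\big\|=\|Nw\| .$$
Its square is the measure in [7, Example 3.2]. A rule is *$\beta$-fair* if $\Delta(w)\le\beta$.

**Assumption 2.1.** The norms $\|K_g\|$, $\|P\|$ and $\|w^\star\|$ are at most 1. Each $\mathcal D_g$ is 1-subgaussian after centering and gives zero mass to every proper linear subspace of $\mathcal S_g$.

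In particular $\|N\|\le2$. The *peer-learning class* consists of all such instances, and for it we set $p=2$. The *informed class* consists of those with $\Pi_1=\Pi_2=I$, and for it we set $p=1$.

### 2.3 The Principal's Problem

We take the two objectives in the forms optimized in [7]:
$$\mathtt{ACC}(w)=-\|w-w^\star\|^2,\qquad \mathtt{SW}(w)=\langle\tilde w,w\rangle,\quad \tilde w=(K_1\Pi_1+K_2\Pi_2)^\top w^\star .$$
Let $w_c^\star$ maximize the chosen objective over the $\beta$-fair rules in $\mathcal B(1)$. An *$\varepsilon$-solution* is a $\beta$-fair rule in $\mathcal B(1)$ whose objective is within $\varepsilon$ of that of $w_c^\star$. The *total unfairness* of a run is $U=\sum_{t\le T}\Delta(w_t)^2$.

**Definition 2.1.** A requirement is *achievable* on a class if some learner, on every instance of the class, with probability at least $0.9$, both meets the requirement and outputs a $\frac14$-solution. We define three quantities, each as the infimum of achievable budgets $B$:

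- $T^\star$, for the requirement $T\le B$;
- $U^\star$, for the requirement $U\le B$;
- $T^\star_{\rm fair}$, for the requirement that $T\le B$ and every $w_t$ is $\beta$-fair.

**Theorem 2.1 (Main theorem).** *There are universal constants $d_0,\beta_0>0$ such that, under Assumption 2.1, Table 1 holds for all $d\ge d_0$, all $0<\beta\le\beta_0$ and either objective. Each entry is a lower bound up to a universal constant, and an upper bound up to a factor $O(\log^2(1/\beta))$. That factor is $O(1)$ when $d\ge\beta^{-p}$.*

| Class | Rounds $T^\star$ | Total unfairness $U^\star$ | Rounds when always fair, $T^\star_{\rm fair}$ |
|---|---|---|---|
| Informed | $d\beta^{-2}$ | $d\min\{d,\beta^{-1}\}$ | $d\beta^{-2}\min\{d,\beta^{-1}\}$ |
| Peer learning | $d\beta^{-2}$ | $d\min\{d,\beta^{-2}\}$ | $d\beta^{-2}\min\{d,\beta^{-2}\}$ |

*Table 1: The minimax cost of learning a fair rule. Each round uses two agents.*

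Theorem 2.1 follows from Theorems 3.1 and 4.1, because a run that is fair in every round has $U\le\beta^2T$.

## 3 Learning While Remaining Fair

**Theorem 3.1.** *Let $\beta,\delta\in(0,1]$, $\varepsilon\in(0,\frac14]$ and $\bar d=d+\log\frac1{\beta\varepsilon\delta}$. Under Assumption 2.1, for either class, either objective and each line below, some learner outputs an $\varepsilon$-solution and satisfies that line with probability at least $1-\delta$.*

*(a) $T\lesssim\varepsilon^{-6}\bar d\beta^{-2}$ and $U\lesssim\varepsilon^{-6}\bar d\beta^{-p}$.*

*(b) Every deployed rule is $\beta$-fair, and $T\lesssim\varepsilon^{-6}\bar d\beta^{-2-p}$.*

*(c) Every deployed rule is $\beta$-fair, and $T\lesssim\varepsilon^{-2}d\bar d\beta^{-2}\log\frac1{\beta\varepsilon}$.*

The proof is in Appendix A.1. Parts (a) and (b) use one algorithm, run at two different scales.

A primal–dual method needs the products $Nw$ and $N^\top y$. Deploying $w$ gives a noisy value of the first. For informed agents $M$ is symmetric, which is the classical reciprocity of optimal responses, so deploying $P^\top y$ gives the second. Moreover,
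$$\Delta(P^\top y)=\|PN^\top y\|\le\|N^\top y\|.\tag{1}$$
Both deployments are therefore nearly fair as long as $Nw$ and $N^\top y$ stay small. We show that extragradient iterates keep them small from the first step on.

Under peer learning $M$ need not be symmetric, but its antisymmetric part can be found exactly in $2d$ rounds. The algorithm still runs, although it loses inequality (1). Part (c) instead learns the whole fair ellipsoid, one scale at a time.

## 4 Unavoidable Unfairness

**Theorem 4.1.** *Let $d\ge d_0$ and $0<\beta\le\beta_0$. The following bounds hold for either objective, even if $C=\Pi_D=I$ and the feature distributions are known Gaussians.*

*(a) In both classes $T^\star\gtrsim d/\beta^2$. A learner that fixes its deployments in advance needs $\Omega(d^2/\beta^2)$ rounds.*

*(b) In the informed class, $U^\star\gtrsim d\min\{d,\beta^{-1}\}$.*

*(c) In the peer-learning class, $U^\star\gtrsim d\min\{d,\beta^{-2}\}$, even if $\Pi_1=\Pi_2$.*

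The proof is in Appendix A.2. Part (b) is the hardest. A run reveals only $O(U)$ nats about the instance, but a solution can be described in $O(d\log(1/\beta))$ nats, so counting information is not enough. We must show that almost all the information gathered is of no direct use.

We hide in $M$ a random matrix of order $n\asymp d$ with a kernel of dimension $s\approx\max\{1,\beta n\}$. Any solution exposes a vector correlated with this kernel, which takes $\Omega(n)$ nats. We then strengthen the learner's observations so that the posterior of the kernel has an exact formula. The formula shows that one unit of unfairness buys only $O(s/n)$ nats about the kernel. Hence $U\gtrsim n^2/s$.

For part (c), the rules needed to apply $N^\top$ create an effort gap in features outside the agents' subspace. A third group can play the same role.

**Corollary 4.1.** *Fix a number $\ell\ge3$ of groups. Let welfare sum over all groups, and let*
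$$\Delta(w)^2=\frac1{\ell-1}\sum_{g\ge2}\big\|\Pi_D\big(x_e^{(1)}(w)-x_e^{(g)}(w)\big)\big\|^2 .$$
*Then the conclusions of Theorem 2.1 for the second row of Table 1 hold in both classes, with constants depending on $\ell$.*

## 5 Discussion

**Implications for decision-makers.** Under our assumptions a regulator can demand fairness from the first deployment. The worst-case price is a learning period longer by a factor of about $\min\{d,\beta^{-p}\}$. In high dimension, a stricter target forces *more* total unfairness during learning. With two groups, informing the agents lowers that total by a factor of up to $1/\beta$.

**Future directions.** We have not optimized the dependence on $\varepsilon$, and we do not bound the objective lost during learning. Our peer-learning upper bounds use the assumption of [7] that features lie exactly in $\mathcal S_g$, and it would be useful to allow approximate subspaces. Other discrepancy functions, including the nonconvex ones of [7], and an unknown causal graph remain to be treated.

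## A Supplemental Material

### A.1 Supplemental material for Section 3

It suffices to find an $O(\varepsilon)$-solution with failure probability $O(\delta)$, and then rescale $\varepsilon$ and $\delta$. We use two standard facts; see [18].

- If each $\xi_j$ is $\nu$-subgaussian given the past and the matrices $W_j$ are fixed, then $\sum W_j\xi_j$ is $\nu\|\sum W_jW_j^\top\|^{1/2}$-subgaussian.
- A $\nu$-subgaussian vector in $\mathbb R^{2d}$ has norm $O(\nu\sqrt{\bar d})$, except with probability $e^{-7\bar d}$. The same holds for a $d\times d$ matrix with independent $\nu$-subgaussian columns.

We invoke the second fact $O(\varepsilon^{-6}/\beta)$ times, so all invocations succeed with probability $1-O(\delta)$. The bounds below hold on that event.

**Lemma A.1 (Probes).** *After $2d$ preliminary rounds with $\beta$-fair rules, the principal can do the following. Given $v\in\mathbb R^d$ and $\theta,\nu\in(0,1]$ with $\theta\|v\|\le1$, he estimates $(K_1\Pi_1\pm K_2\Pi_2)v$ and $(K_1\Pi_1\pm K_2\Pi_2)^\top v$, each with $\nu$-subgaussian error. This takes at most $4/(\theta\nu)^2$ rounds, each of discrepancy $\theta\Delta(v)$.*

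*Proof.* Deploy $0$ for $d$ rounds. The observations of group $g$ almost surely span $\mathcal S_g$, which gives $\Pi_g$. Next deploy $\frac\beta2e_i$ for each $i\le d$. Since $(I-\Pi_g)x=0$, these rounds reveal $E_g=(I-\Pi_g)K_g\Pi_g$ exactly. By symmetry of $K_g$,
$$(K_g\Pi_g)^\top=K_g\Pi_g-E_g+E_g^\top ,$$
so it suffices to estimate $K_g\Pi_gv$.

Deploy $\theta v$ and $-\theta v$ for $k=\lceil(\theta\nu)^{-2}\rceil$ rounds each. For each group, subtract the two sample means and divide by $2\theta$. The mean of $\mathcal D_g$ cancels. The two groups' errors are independent and $(2k\theta^2)^{-1/2}$-subgaussian. ∎

We may now assume that the objective is a known, concave, 4-Lipschitz function $f$ on $\mathbb R^d$. For accuracy, continue $-r^2$ linearly beyond $r=\|w-w^\star\|=2$. For welfare, probe $w^\star$ with $\theta=\beta/2$ and $\nu=\varepsilon/\sqrt{\bar d}$, and project the estimate of $\tilde w$ onto the ball of radius 2. The error is $O(\varepsilon)$, and these $O(\bar d/(\varepsilon\beta)^2)$ fair rounds fit within every budget in Theorem 3.1.

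#### A.1.1 The extragradient step

Let
$$S=\begin{pmatrix}0&N^\top\\-N&0\end{pmatrix},\qquad F=\beta I+S .$$
Since $S$ is antisymmetric,
$$\|Fz\|^2=\beta^2\|z\|^2+\|Sz\|^2.\tag{2}$$
Fix a scale $\theta_0\in(0,1]$. For $z=(w,y)$, let $\hat Fz$ be a fresh estimate of $Fz$, obtained by probing $w$ and $P^\top y$ with $\nu=\sqrt{\beta/\bar d}$ and $\theta=\theta_0/\max\{1,\|z\|\}$.

**Lemma A.2.** *Let $\|b\|\le8$, $z^\star=\beta F^{-1}b$, $h=1/18$ and $k=\lceil\varepsilon^{-4}/\beta\rceil$. Starting from $z_0=0$, iterate*
$$z_t'=z_t-h(\hat Fz_t-\beta b),\qquad z_{t+1}=z_t-h(\hat Fz'_t-\beta b)$$
*for $k$ steps. Every iterate $z\in\{z_t,z_t'\}$ satisfies $\|z\|\lesssim1$ and $\|Sz\|\lesssim\sqrt\beta$. The average $\bar z=\frac1k\sum_{t<k}z_t$ satisfies $\|F(\bar z-z^\star)\|\lesssim\varepsilon^2\beta$.*

*Proof.* Let $\omega_t=z_t-z^\star$, and let $\xi_t,\xi_t'$ be the two estimation errors of step $t$. Then
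$$\omega_{t+1}=B\omega_t+\zeta_t,\qquad B=I-hF+h^2F^2,\qquad \zeta_t=h^2F\xi_t-h\xi_t' ,$$
and $\zeta_t$ is $\nu$-subgaussian given the earlier steps.

The matrices $S$, $F$ and $B$ have a common unitary eigenbasis. An eigenvalue of $hF$ has the form $\lambda=h(\beta+i\sigma)$ with $|\lambda|\le\frac16$. The corresponding eigenvalue of $B$ is $\mu=(1+\lambda^3)/(1+\lambda)$, so
$$1-|\mu|^2\ge\frac{2h\beta+|\lambda|^2-3|\lambda|^3}{|1+\lambda|^2}\ge h\beta+\frac{h^2\sigma^2}4 .$$
Consequently
$$\|B\|\le1,\qquad\Big\|\sum_{j\ge0}B^jB^{j\top}\Big\|\lesssim\frac1\beta,\qquad \Big\|\sum_{j\ge0}SB^jB^{j\top}S^\top\Big\|\lesssim1 .$$

By (2), $\|z^\star\|\le8$ and $\|Sz^\star\|\le8\beta$. Since $\omega_t=-B^tz^\star+\sum_{j<t}B^{t-1-j}\zeta_j$, the two standard facts give $\|\omega_t\|\lesssim1$ and $\|S\omega_t\|\lesssim\sqrt\beta$. Also $\|z'_t-z_t\|\le\|F\omega_t\|+\|\xi_t\|\lesssim\sqrt\beta$. This proves the first claim.

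Summing the recursion gives
$$kh(I-hF)F(\bar z-z^\star)=\omega_0-\omega_k+\sum_{t<k}\zeta_t .$$
Hence $\|F(\bar z-z^\star)\|\lesssim1/k+\sqrt{\beta/k}\lesssim\varepsilon^2\beta$. ∎

#### A.1.2 Proof of Theorem 3.1(a) and (b)

**Projection.** Let $\Gamma=\{(w,Nw/\beta):w\in\mathbb R^d\}$, with orthogonal projector $\Pi_\Gamma$. Call $\|Nw/\beta-v\|$ the *defect* of a pair $(w,v)$.

Given $\gamma=(\gamma',\gamma'')$ with $\|\gamma\|\le8$, apply Lemma A.2 with $b=(\gamma',-\gamma'')$. The exact solution $z^\star=(w,y)$ satisfies
$$y+\gamma''=Nw/\beta,\qquad \gamma-(w,y+\gamma'')=(N^\top y/\beta,\,-y)\perp\Gamma .$$
Thus $\Pi_\Gamma\gamma=z^\star+(0,\gamma'')$. By Lemma A.2 and (2), the estimate $\hat\gamma=\bar z+(0,\gamma'')$ is within $O(\varepsilon^2)$ of $\Pi_\Gamma\gamma$. Its defect is at most $\|F\bar z-\beta b\|/\beta=O(\varepsilon^2)$.

**Optimization.** The function
$$\phi(w,v)=f(w)-4\big(\max\{1,\|w\|,\|v\|\}-1\big)$$
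is concave and 8-Lipschitz. Starting from $q_0=0$, run $J=\lceil\varepsilon^{-2}\rceil$ steps of $q_{j+1}=q_j+\varepsilon\hat\gamma_j$, where $\gamma_j$ is a supergradient of $\phi$ at $q_j$. Each $q_j$ has defect $O(\varepsilon)$ and is within $O(\varepsilon)$ of $\tilde q_j=\varepsilon\sum_{i<j}\Pi_\Gamma\gamma_i$.

Let $q^\star=(w_c^\star,Nw_c^\star/\beta)\in\Gamma$, so that $\|q^\star\|^2\le2$ and $\phi(q^\star)=f(w_c^\star)$. Telescoping $\|\tilde q_j-q^\star\|^2$ gives
$$\sum_{j<J}\langle\gamma_j,q^\star-\tilde q_j\rangle\le1/\varepsilon+32\varepsilon J .$$
By concavity, the average $(\bar w,\bar v)$ of $q_0,\dots,q_{J-1}$ satisfies $\phi(\bar w,\bar v)\ge f(w_c^\star)-O(\varepsilon)$. Its defect is at most $c\varepsilon$ for a universal $c$. Output
$$\hat w=\frac{\bar w}{\max\{1,\|\bar w\|,\|\bar v\|\}+c\varepsilon}.$$
This rule is $\beta$-fair and lies in $\mathcal B(1)$. Since $f$ is 4-Lipschitz, $f(\hat w)\ge\phi(\bar w,\bar v)-4c\varepsilon$.

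**Cost.** There are $O(\varepsilon^{-6}/\beta)$ probes of $O(\bar d/(\beta\theta_0^2))$ rounds each. By Lemma A.2, every probed vector has discrepancy $O(1)$. In the informed class, (1) bounds it by $\|Sz\|\lesssim\sqrt\beta$. In both classes, therefore, these rounds satisfy
$$T\lesssim\frac{\bar d}{\varepsilon^6\beta^2\theta_0^2},\qquad \Delta(w_t)^2\lesssim\theta_0^2\beta^{2-p}.$$
Taking $\theta_0=1$ gives (a). Taking $\theta_0$ to be a small constant times $\beta^{p/2}$ gives (b). ∎

#### A.1.3 Proof of Theorem 3.1(c)

Let $\rho_j=2^{1-j}/\varepsilon$ and $\|w\|_j^2=\|Nw\|^2+\rho_j^2\|w\|^2$. We maintain a matrix $\hat N_j$ with
$$\|(\hat N_j-N)w\|\le\varepsilon\|w\|_j\quad\text{for all }w .$$
This holds for $\hat N_0=0$.

While $\rho_j>\beta$, put $W=(\hat N_j^\top\hat N_j+\rho_j^2I)^{-1/2}$. Then $\|W^{-1}w\|$ lies between $(1-\varepsilon)\|w\|_j$ and $(1+\varepsilon)\|w\|_j$. In particular $\Delta(We_i)\le2$ and $\|We_i\|\le2/\beta$.

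Probe each $We_i$ with $\theta=\beta/2$ and with $\nu$ a small constant times $\varepsilon/\sqrt{\bar d}$. These $O(d\bar d/(\varepsilon\beta)^2)$ rounds are $\beta$-fair, and they yield $NW+E$ with $\|E\|\le\varepsilon/4$. Set $\hat N_{j+1}=(NW+E)W^{-1}$. Its error on $w$ is at most $\frac\varepsilon2\|w\|_j\le\varepsilon\|w\|_{j+1}$.

After $O(\log\frac1{\beta\varepsilon})$ phases we have $\|(\hat N-N)w\|\le\varepsilon(\|Nw\|+\beta)$ on $\mathcal B(1)$. Maximize $f$ over $\{w\in\mathcal B(1):\|\hat Nw\|\le(1-2\varepsilon)\beta\}$. Every point of this set is $\beta$-fair, and the set contains $(1-4\varepsilon)w_c^\star$. ∎

### A.2 Supplemental material for Section 4

#### A.2.1 The hard instances

Let $n=\lfloor(d-1)/6\rfloor$ and $m\in\{n,4n\}$. Write rules as $w=(w_0,y,z)\in\mathbb R\times\mathbb R^m\times\mathbb R^n$, ignoring the remaining coordinates. Given $X\in\mathbb R^{m\times n}$, a unit vector $u\in\mathbb R^n$, and positive numbers $\alpha\le1$ and $\tau\le\frac1{10}$, put $G=X/\sqrt n$. Define a symmetric matrix $M_G$, zero on the remaining coordinates, by
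$$M_Gw=\tau\big(\alpha u^\top z,\ \ Gz,\ \ \alpha w_0u+G^\top y\big).$$
Take $C=\Pi_D=I$ and $w^\star=(1,0,0)$.

- The *informed instance* has $K_{1,2}=\frac12(I\pm M_G)$ and $\mathcal D_g=\mathcal N(0,I)$. Here $\Delta(w)=\|M_Gw\|$.
- The *peer instance* designates $n$ of the remaining coordinates as hidden. Let $\Pi$ project away from them, and let $V$ map $w$ to $z/4$ in the hidden block. Take $\mathcal D_g=\mathcal N(0,\Pi)$ and $K_{1,2}=\frac12\big(I\pm(M_G+V+V^\top)\big)$. Then $M=M_G+V$, so $\Delta(w)^2=\|M_Gw\|^2+\|z\|^2/16$.

Both instances satisfy Assumption 2.1 when $\|G\|\le4$, and both have $\tilde w=w^\star$.

**Lemma A.3.** *Suppose some $y^\circ$ has $\|y^\circ\|\le\frac12$ and $\tau\|\alpha u+G^\top y^\circ\|\le\beta$. Then every $\frac14$-solution has $w_0\ge\frac14$ and $\tau\|\alpha w_0u+G^\top y\|\le\beta$.*

*Proof.* The normalization of $(1,y^\circ,0)$ is $\beta$-fair and has first coordinate at least $2/\sqrt5$. Its accuracy exceeds $-\frac14$ and its welfare exceeds $\frac34$. A $\frac14$-solution thus has $(1-w_0)^2\le\frac12$ or $w_0\ge\frac12$, respectively. The second inequality follows from fairness. ∎

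The sum of the two observations in a round is independent of their difference and carries no information. Given $u$, a round can therefore be simulated from a *right query* $\tau Gz+\xi$ and a *left query* $\tau G^\top y+\xi'$, with independent standard Gaussian noises. The *energy* of a query is the squared norm of the corresponding block of $M_Gw$. The energies of a run sum to at most $U$.

Below, $Z$ always denotes a fresh matrix of independent standard Gaussians. We use two priors.

- The *Gaussian prior* has $m=4n$ and $X=Z$. For it we set $s=0$.
- The *planted prior* has $m=n$ and $X=Z(I-Q_0)$, where $Q_0$ is a uniformly random orthogonal projector of rank $s$, with $1\le s\le n/16$.

We truncate the learner at a large deterministic time, losing at most $0.01$ in success probability under the prior.

#### A.2.2 A stronger oracle with an exact posterior

The oracle maintains invertible matrices $L$ and $R$, initially identities. Write $Y=L^{-1}XR^{-1}$.

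- On a right query it sets $a=\tau Rz/\sqrt n$, returns $Ya+\xi$, and replaces $R$ by $(I+aa^\top)^{-1/2}R$.
- On a left query it sets $a=\tau L^\top y/\sqrt n$, returns $Y^\top a+\xi$, and replaces $L$ by $L(I+aa^\top)^{-1/2}$.

Always $\|L\|,\|R\|\le1$. The *weight* of a query is $\|a\|^2\le\tau^2/n$.

Before the update, $\tau Gz=LYa$. Multiplying a right answer by $L$ and adding independent $\mathcal N(0,I-LL^\top)$ noise thus reproduces the original query. Left queries are reproduced in the same way with $R^\top$. The *history* consists of the oracle's answers together with the randomness used by the learner and by this simulation.

**Lemma A.4.** *Let $r_L$ and $r_R$ be the total weights of the left and right queries so far. Then $\|L\|_F^2\ge m-r_L$ and $\|R\|_F^2\ge n-r_R$.*

*Moreover, there is a matrix $H$, determined by the history, such that conditionally on the history $Y$ is distributed as $(H+Z)(I-Q)$. Under the Gaussian prior, $Q=0$. Under the planted prior, $Q$ is the projector onto $\ker Y=R\,\mathrm{range}(Q_0)$, is independent of $Z$, and has density proportional to $e^{-\|HQ\|_F^2/2}$ with respect to the uniform law on projectors of rank $s$.*

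*Proof.* A right query lowers $\|R\|_F^2$ by $\|R^\top a\|^2/(1+\|a\|^2)\le\|a\|^2$. Left queries behave in the same way.

Next, $\|Y\|_F^2+\|Ya\|^2=\|Y(I+aa^\top)^{1/2}\|_F^2$, which is the squared norm of the updated $Y$. The analogous identity holds for left queries. By induction and completing the square, $e^{-\|X\|_F^2/2}$ times the likelihood is proportional to $e^{-\|Y-H\|_F^2/2}$ for some $H$. This settles the Gaussian prior.

For the planted prior $\pi$, define $d\mu=e^{\|X\|_F^2/2}d\pi$. Up to a constant, $\mu$ is the average, over a uniform $Q$, of Lebesgue measure on $\{X:XQ=0\}$. Left multiplication by an invertible matrix preserves each of these spaces and has the same Jacobian on each. It therefore rescales $\mu$ by a constant.

The law $\pi$ is a law on square matrices that is invariant under left and right orthogonal transformations. By the singular value decomposition it is invariant under transposition, and hence so is $\mu$. It follows that right multiplication also rescales $\mu$ by a constant.

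The posterior of $Y$ is thus proportional to $e^{-\|Y-H\|_F^2/2}d\mu(Y)$. To finish, note that when $YQ=0$,
$$\|Y-H\|_F^2=\|Y-H(I-Q)\|_F^2+\|HQ\|_F^2 .\qquad∎$$

**Lemma A.5 (Weight forces unfairness).** *Let $1\le r\le n/8$. Halt the run at a stopping time no later than the moment when the total weight first exceeds $r$. Suppose that $\mathbb E[Q\mid\text{history}]\preceq\frac{4s}nI$ before each query of the halted run. Then*
$$\Pr\big[\text{its total weight exceeds }r\text{ and }U<nr/16\big]\le(64+32s)/n .$$

*Proof.* Condition on the history and on $Q$. The block of $M_Gw$ belonging to the query is Gaussian. Its covariance is $\|(I-Q)a\|^2LL^\top$ for a right query and $\|a\|^2R^\top(I-Q)R$ for a left query. Both $LL^\top$ and $R^\top(I-Q)R$ have norm at most 1 and trace at least $n/2$.

A Gaussian vector with such a covariance has squared norm below $n/4$ with probability at most $16/n$, whatever its mean. This follows from Anderson's inequality and Chebyshev's inequality. Given only the history, Markov's inequality shows that $\|Qa\|^2>\frac12\|a\|^2$ with probability at most $8s/n$.

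Call a query *cheap* if its energy is below $n\|a\|^2/8$. Given the history, a query is cheap with probability at most $\eta=(16+8s)/n$. The total weight is at most $2r$, so the cheap queries have expected total weight at most $2r\eta$. Their weight exceeds $r/2$ with probability at most $4\eta$. Outside that event, total weight above $r$ implies $U\ge nr/16$. ∎

#### A.2.3 Proof of Theorem 4.1(a) and (c)

Use the Gaussian prior with $\alpha=\frac14$ and $\tau=32\beta$. For large $n$, the singular values of $G$ lie in $[\frac12,4]$ with probability at least $0.99$. Lemma A.3 then applies with $y^\circ=-\alpha(G^\top)^+u$, whose residual is zero. So every $\frac14$-solution has $|y^\top Gu|\ge\frac1{16}-\frac1{32}=\frac1{32}$.

At any stopping time, Lemma A.4 gives $X=\bar X+LZR$, where $\bar X$ is the posterior mean. Therefore $\mathbb E\|\bar Xu\|^2=m-\mathbb E\big[\|L\|_F^2\|Ru\|^2\big]$. For any $y$ with $\|y\|\le1$ that is determined by the history,
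$$\mathbb E(y^\top Gu)^2\le\frac1n+\mathbb E\Big[\frac{r_L}n+4\big(1-\|Ru\|^2\big)\Big].\tag{3}$$
If a solution has been output by that time with probability at least $\frac12$, the right side is at least $2^{-11}$. Also $1-\|Ru\|^2\le\operatorname{tr}(I-R^\top R)\le r_R$.

**Part (a).** Use the informed instance, which belongs to both classes. After $T$ rounds, $r_L+r_R\le T\tau^2/n$, so (3) gives $T\gtrsim n/\beta^2$.

If the deployments are fixed in advance, draw $u$ uniformly from the sphere and add it to the history. The matrix $R$ depends only on the deployments, so it is independent of $u$. Hence $\mathbb E(1-\|Ru\|^2)\le\mathbb E\,r_R/n$, and (3) gives $T\gtrsim n^2/\beta^2$.

**Part (c).** Use the peer instance and let $c_0=10^{-6}$. Halt as soon as $r_L+r_R>c_0n$ or $r_R>c_0$. By (3), a solution is output without a halt with probability below $\frac12$. So with probability at least $\frac13$, the learner's full run stays within its budget and triggers a halt.

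If $r_R>c_0$, then $U\ge\frac1{16}\sum_t\|z_t\|^2\ge c_0n/(16\tau^2)$. If $r_L+r_R>c_0n$, then Lemma A.5 gives $U\ge c_0n^2/16$, except with probability $64/n$. The budget is therefore $\Omega(\min\{n/\beta^2,n^2\})$. ∎

#### A.2.4 Information about the kernel

From now on we use the planted prior. Call $H$ *regular* if at most $n/4$ eigenvalues of $\Lambda=H^\top H$ exceed $n/4$. The law of $Q$ in Lemma A.4 is a matrix Bingham distribution, and we need three of its moments.

**Lemma A.6.** *If $n\ge16$ and $H$ is regular, then*
$$\mathbb EQ\preceq\tfrac{4s}nI,\qquad \mathbb E[HQH^\top]\preceq sI,\qquad\mathbb E[Q\Lambda Q]\preceq4sI .$$

*Proof.* Write $Q$ as the sum of $vv^\top$ over a uniformly random orthonormal basis of its range, and condition on all basis vectors but one. The remaining vector $v$ lies on the unit sphere of a subspace $\mathcal V$ of dimension $n-s+1$. In an eigenbasis of the compression $\Lambda_{\mathcal V}$, its density is proportional to $\exp(-\frac12\sum_i\mu_iv_i^2)$. By interlacing, at most $n/4$ of the eigenvalues $\mu_i$ exceed $n/4$.

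Fix $i$ and let $\mathcal J=\{j\ne i:\mu_j\le n/4\}$, so that $|\mathcal J|\ge5n/8$. Condition further on the coordinates outside $\mathcal J\cup\{i\}$ and on the direction of $v_{\mathcal J}$. Then $t=v_i$ has density proportional to
$$e^{-\psi(t)}=(\rho^2-t^2)^{(|\mathcal J|-2)/2}\,e^{-(\mu_i-\bar\mu)t^2/2},\qquad|t|<\rho,$$
for some $\rho\le1$ and $\bar\mu\le n/4$. Integration by parts gives
$$1=\mathbb E[t\psi'(t)]\ge(|\mathcal J|-2+\mu_i-\bar\mu)\,\mathbb Et^2\ge(\mu_i+n/4)\,\mathbb Et^2 .$$
Off-diagonal moments vanish by sign symmetry. So, given $\mathcal V$, we have $\mathbb E\,vv^\top\preceq(\Lambda_{\mathcal V}+\frac n4I)^{-1}$ on $\mathcal V$. This implies $\mathbb E\,vv^\top\preceq\frac4nI$ and $\mathbb E\,Hvv^\top H^\top\preceq I$. Summing over the basis proves the first two bounds.

For the third, work in an eigenbasis of $\Lambda$, with eigenvalues $\lambda_i$. By sign symmetry, $\mathbb EQ=\operatorname{diag}(q_i)$ and $\mathbb E[Q\Lambda Q]$ is diagonal. Under rotation in the $(i,j)$ plane, $Q_{ij}$ has derivative $Q_{jj}-Q_{ii}$, and $\operatorname{tr}(\Lambda Q)$ has derivative $2(\lambda_i-\lambda_j)Q_{ij}$. The uniform law is rotation invariant, so the derivative of $Q_{ij}e^{-\operatorname{tr}(\Lambda Q)/2}$ integrates to zero:
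$$q_j-q_i=(\lambda_i-\lambda_j)\,\mathbb EQ_{ij}^2 .$$
Summing over $j$ and using $\sum_jQ_{ij}^2=Q_{ii}$ gives
$$\mathbb E(Q\Lambda Q)_{ii}=\lambda_iq_i+nq_i-s .$$
The numbers $\lambda_iq_i$ are the eigenvalues of $\mathbb E[HQH^\top]$, so they are at most $s$. Also $nq_i\le4s$. ∎

**Lemma A.7.** *Given a history with regular $H$, the answer to a query of weight $\|a\|^2$ has mutual information at most $3s\|a\|^2$ with $Q_0$.*

*Proof.* Given the history, $Q$ and $Q_0$ determine each other. The mutual information is at most the expected KL divergence of the answer's law given $Q$ from any fixed reference law. We use $-x-\log(1-x)\le x^2$ for $0\le x\le\frac12$, and $n\|a\|^2\le1$.

Given $Q$, a right answer has law $\mathcal N\big(H(I-Q)a,\ (1+\|a\|^2-\|Qa\|^2)I\big)$. Its divergence from $\mathcal N(Ha,(1+\|a\|^2)I)$ is at most
$$\tfrac12\|HQa\|^2+\tfrac n2\|a\|^4 .$$
A left answer has law $\mathcal N\big((I-Q)H^\top a,\ (1+\|a\|^2)I-\|a\|^2Q\big)$. Its divergence from $\mathcal N(H^\top a,(1+\|a\|^2)I)$ is at most
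$$\tfrac12\|QH^\top a\|^2+\tfrac s2\|a\|^4 .$$
Take expectations using Lemma A.6. ∎

**Lemma A.8.** *Let $r\le n/96$. At a stopping time at which the total weight is always at most $2r$, the matrix $H$ is irregular with probability at most $2^{11}r/n$.*

*Proof.* Let $\bar X=\mathbb E[X\mid\text{history},Q_0]=LH(I-Q)R$. By Lemma A.4,
$$\mathbb E\|\bar X\|_F^2=n(n-s)-\mathbb E\big[\|L\|_F^2\|(I-Q)R\|_F^2\big]\le n(n-s)-(n-2r)(n-s-2r)\le4nr .$$
Each of $L$ and $R$ has at most $3r$ singular values below $\frac12$. An irregular $H$ has more than $n/4$ singular values above $\sqrt n/2$. In that case, by the min–max principle, $\bar X$ has at least $n/4-s-6r\ge n/8$ singular values of size at least $\sqrt n/8$. Thus $\|\bar X\|_F^2\ge n^2/512$, and Markov's inequality finishes the proof. ∎

#### A.2.5 Proof of Theorem 4.1(b)

Use the informed instance with the planted prior, a fixed $u$, and
$$s=\max\{s_0,\lceil\beta n\rceil\},\qquad\tau=\tfrac1{10},\qquad\alpha=\tfrac\beta{30}\sqrt{n/s},$$
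where $s_0$ is a large constant. By the choice of $d_0$ and $\beta_0$, the ratio $s/n$ is below any desired constant. Suppose a learner achieves the unfairness budget $U_0$.

**A good fair rule exists.** The variable $\|Q_0u\|^2$ has mean $s/n$ and variance at most $2s/n^2$. By rotation invariance and the formula for the mean of an inverse Wishart matrix,
$$\mathbb E\|(G^\top)^+u\|^2=\frac{n-s}{s-1}\le\frac{2n}s .$$
Hence, with probability at least $0.97$,
$$\|G\|\le4,\qquad\tfrac12\sqrt{s/n}\le\|Q_0u\|\le2\sqrt{s/n},\qquad\|(G^\top)^+u\|\le15\sqrt{n/s}.$$
Then $y^\circ=-\alpha(G^\top)^+u$ has norm at most $\beta n/(2s)\le\frac12$. Its residual $\alpha u+G^\top y^\circ=\alpha Q_0u$ has norm at most $\beta$. So Lemma A.3 applies.

**A solution exposes the kernel.** For a $\frac14$-solution, put $e=\tau(\alpha w_0u+G^\top y)$. Since $Q_0G^\top=0$,
$$\|e\|\le\beta,\qquad\|Q_0e\|=\tau\alpha w_0\|Q_0u\|\ge\kappa\beta,\qquad\kappa:=\tfrac1{2400}.$$
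Extend the learner by deploying its output for $\lceil16n/(\kappa\beta)^2\rceil$ more rounds. When the output is $\beta$-fair, this adds $O(n)$ to $U$. Averaging the left queries estimates $e$ within $\kappa\beta/2$, with probability at least $0.99$. Let $v$ be the normalized estimate. With probability at least $0.85$,
$$\|Q_0v\|\ge\kappa/4\qquad\text{and}\qquad U\le U_0+O(n).\tag{4}$$
By contrast, for a fixed unit vector $v$ and $\sqrt{s/n}\le\kappa/8$, concentration on the sphere gives $\Pr[\|Q_0v\|\ge\kappa/4]\le e^{-c_1n}$ for a universal $c_1>0$.

**Comparing information.** Let $c_0=\min\{c_1/24,10^{-6}\}$ and $r=c_0n/s$, so that $1\le r\le10^{-6}n$. Halt the extended learner as soon as its total weight exceeds $r$ or $H$ becomes irregular. By the chain rule and Lemma A.7, the mutual information $\mathcal I$ between $Q_0$ and the halted history satisfies
$$\mathcal I\le6sr\le c_1n/4 .$$

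Suppose the bound on $U$ in (4) is below $nr/16$. By Lemmas A.5, A.6 and A.8, the probability that (4) holds and a halt occurs is at most
$$\frac{64+32s}n+\frac{2^{11}r}n<0.1 .$$
So with probability at least $\frac12$, the halted history yields a unit vector with $\|Q_0v\|\ge\kappa/4$. If the history were independent of $Q_0$, this would have probability at most $e^{-c_1n}$. The data processing inequality gives $\mathcal I\ge c_1n/2-\log2$, a contradiction for large $n$.

Therefore $U_0\ge c_0n^2/(16s)-O(n)$. Since $s/n$ is small,
$$U_0\gtrsim n^2/s\gtrsim d\min\{d,1/\beta\}.\qquad∎$$

#### A.2.6 Proof of Corollary 4.1

For the upper bounds, let $N$ be the stack of the matrices $P(K_1\Pi_1-K_g\Pi_g)/\sqrt{\ell-1}$ over $g\ge2$, so that $\|N\|\le2$. Estimating $Nw$ takes one probe, and estimating $N^\top y$ takes one probe for each of the $\ell-1$ blocks of $y$. The case $p=2$ of Appendix A.1 never uses (1), so it applies with constants depending on $\ell$.

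For the lower bounds, take the informed instance of Appendix A.2.3 with $\tau=32\sqrt\ell\,\beta$. Give each group $g\ge3$ standard Gaussian features and $K_g=\frac12I-\frac14\Pi_z$, where $\Pi_z$ projects onto the $z$ block. These groups reveal nothing about $G$ or $u$, and $\tilde w=\frac\ell2w^\star$.

The rule $(1,y^\circ,0)$ still has zero discrepancy, and $\Delta(w)\ge\|M_Gw\|/\sqrt\ell$. So every $\frac14$-solution still has $|y^\top Gu|\ge\frac1{32}$. Since $K_1-K_g=\frac12M_G+\frac14\Pi_z$ for $g\ge3$, we also have $\Delta(w)^2\ge c_\ell(\|M_Gw\|^2+\|z\|^2)$ for some $c_\ell>0$. These are the only properties of the instance used in Appendix A.2.3, so both arguments there apply. ∎
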